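# Constant-Factor Impulse-to-Peak Control by Linear State Feedback Has Worst-Case Order $\exp(n^{1/2+o(1)})$ for Plants with Scalar Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex methods for impulse-to-peak (I2P) control of ordinary and partial differential equations (ODEs and PDEs) search over static linear gains. We determine how large a linear time-invariant controller must be to approach the true I2P optimum. For ODE plants of order $n$ with scalar disturbance, control and output, we compare the best peak under a controller of order $k$ with the best peak under any control. The worst-case ratio is at least $c\sqrt n/\log(n+k)$. For $k\ge\exp(c'\log^7n)$ it is at most $c'(1+\sqrt n\log^7n/\log k)$, where $c,c'$ are absolute constants. Hence the worst-case order needed to come within a sufficiently large constant factor of the optimum is $\exp(n^{1/2+o(1)})$. The lower bound comes from a one-dimensional string equation with sufficiently weak instability. For that PDE it also applies to the degree of a polynomial feedback kernel and to the number of measured modes, while a static nonlinear feedback comes within a factor 20 of the optimum.

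## I. Introduction

The I2P norm measures the largest excursion of an output after a shock, so it is suited to actuator limits and safety constraints. For ODEs it can be bounded by linear matrix inequalities [2], [5]. Thomas, Shivakumar and Mohammadpour Velni [1] extended this method to PDEs through the partial integral equation (PIE) representation [3]. Their synthesis minimizes a quadratic Lyapunov bound over static partial integral (PI) gains. For $H_\infty$ state feedback of ODEs, the restriction to static gains loses nothing [4]. We ask whether a linear controller of moderate size can likewise approach the true I2P optimum.

Earlier work follows two lines. The first studies the conservatism of quadratic bounds for a given system. An example of Feron gives a loss approaching $2n-1$, which polynomial Lyapunov functions can reduce [5], [6]. Li and Zhou [7] recently found the sharp loss for the peak of $\|e^{tA}\|$. The second line computes the optimal peak by duality, with no limit on controller order [8]–[10]. In the related $\ell_1$ problem, exactly optimal controllers can have arbitrarily high order [11]. These results leave open whether a small controller always comes within a constant factor of the I2P optimum.

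We show that it does not, and we find the tradeoff up to logarithms. The contributions are as follows.

1) For a string PDE with $r$ sufficiently weakly unstable modes, every linear controller with $k$ states, kernel degree $N$ and $N$ measured modes loses a factor $c\sqrt r/\log(r+k+N)$, however it is designed (Theorem 1).

2) For every stabilizable ODE plant of order $n$ with scalar channels and every $1\le L\le\sqrt n$, a controller of order $\exp(O(L\log^7n))$ loses at most $O(\sqrt n/L)$ (Theorem 3). The bound does not depend on the locations of poles and zeros.

3) On the string, every quadratic certificate loses a factor $c\sqrt r$, while a static saturated feedback loses at most 20 (Section VI).

The lower bound uses a known consequence of Pisier's inequality [12], whose sharpness is due to Bourgain [13]. The upper bound rests on a new theorem about trigonometric sums with $n$ arbitrary frequencies (Theorem 2). Classical constructions for this purpose [19] use a number of frequencies exponential in $n$. Our proof combines Bourgain's localization on Bohr sets [14], the random folding of frequencies that Mande and Sanyal used for Boolean functions [15], and a potential that limits the number of localizations.

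## II. Notation and Preliminaries

We write $\hat z(\lambda)$ for the Laplace transform. The torus $\mathbb T^r$ carries its probability measure, $F_\nu$ is the Fourier coefficient of $F$ at $\nu\in\mathbb Z^r$, and $e_j$ is the $j$th unit vector. An *exponential sum of order $k$* is a real function $c_qe^{A_qt}b_q$ with $A_q$ Hurwitz and of size at most $k$. The letter $c$ and the notation $O(\cdot)$ involve positive absolute constants, except that in a limit $\sigma\to0$ the $O(\cdot)$ terms may depend on the other parameters.

### A. The Class of ODE Plants and Controllers

Consider real plants
$$\dot x=Ax+Bw+B_2u,\qquad z=Cx+Du,\tag{1}$$
with $w,u,z$ scalar and $(A,B_2)$ stabilizable. A unit impulse in $w$ sets $x(0)=B$.

**Definition 1.** A control $u$ is *admissible* if it is bounded and $x(t)\to0$. Let $\gamma^*$ be the infimum of $\|z\|_\infty$ over admissible controls. Let $\gamma_k$ be its infimum over stabilizing controllers
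$$\dot x_c=A_cx_c+B_cx,\qquad u=C_cx_c+D_cx,\qquad x_c(0)=0,\tag{2}$$
with at most $k$ states. The *worst-case loss* $\mathcal R(n,k)$ is the supremum of $\gamma_k/\gamma^*$ over plants of order at most $n$ with $\gamma^*>0$.

### B. The PDE and Its Class of Controllers

Fix an integer $r\ge2$, put $b=r^2+r$, and let $\sigma>0$ be small. On $s\in[0,\pi]$ consider
$$\begin{aligned}\partial_t^2v&=\partial_s^2v-\pi v+2\sigma(\partial_s^2+b)\partial_tv+s(\pi^2-s^2)(w+u),\\ z&=u,\qquad v(t,0)=v(t,\pi)=0.\end{aligned}\tag{3}$$
This is an elastically supported string with Kelvin–Voigt damping and negative viscous damping. Its PIE state is $(\partial_s^2v,\partial_s^2\partial_tv)$. Admissible controls and $\gamma^*$ are defined as above, using the energy norm.

**Definition 2.** A controller for (3) has *complexity* $(k,N)$ if it has the form (2), with at most $k$ states and with $x$ replaced by finitely many measurements
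$$\int_0^\pi\big(K_1\,\partial_s^2v+K_2\,\partial_s^2\partial_tv\big)\,ds,\qquad K_1,K_2\in\operatorname{span}\{s^j,\sin js:0\le j\le N\}.$$
If $H$ is the loop transfer function from $w+u$ to $u$, the closed-loop response is determined by $\hat u=H(1+\hat u)$. Let $\gamma_{k,N}$ be the infimum of $\|z\|_\infty$ over the controllers for which this $u$ is admissible.

This class contains static PI gains with polynomial kernels of degree $N$, and all designs that feed back only the first $N$ modes.

The coefficient $v_j$ of $\sin js$ satisfies
$$\ddot v_j-2\sigma a_j\dot v_j+\omega_j^2v_j=d_j(w+u),\qquad a_j=b-j^2,\quad\omega_j=\sqrt{j^2+\pi},$$
where $d_j=12(-1)^{j+1}/j^3$. The modes $j>r$ are damped. For $j\le r$ the eigenvalues are $\lambda_j$ and $\bar\lambda_j$, with $\operatorname{Re}\lambda_j=\sigma a_j>0$ and $\operatorname{Im}\lambda_j=\omega_j+O(\sigma^2)$. The coordinates $x_j=(\dot v_j-\bar\lambda_jv_j)/d_j$ obey
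$$\dot x_j=\lambda_jx_j+u,\qquad x_j(0)=1,\qquad j\le r.\tag{4}$$

The numbers $\omega_1,\omega_2,\dots$ are rationally independent. Indeed, given a nontrivial integer relation $\sum\nu_j\omega_j=0$, multiply the functions $\sum\pm\nu_j\sqrt{j^2+\mu}$ over all choices of signs. The product is an integer polynomial in $\mu$ that vanishes at $\pi$, so it is zero. But no factor vanishes identically, because the square roots have different branch points.

### C. Two Known Inequalities

**Lemma 1** ([16], [17]). *Let $G$ be a stable proper rational function of degree $m$, possibly with complex coefficients. Its impulse response is a measure of total variation at most $(2m+1)\|G\|_{H_\infty}$.*

The second inequality is the torus version of one in [12]. We include its proof.

**Lemma 2.** *If $F:\mathbb T^r\to[-1,1]$ has at most $S\ge1$ nonzero Fourier coefficients, then $\sum_j|F_{e_j}|\le\log_2(4S)$.*

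*Proof.* The polynomial
$$p(a)=\int F(\vartheta)\prod_j\big(1+a\cos(\vartheta_j+\arg F_{e_j})\big)\,d\vartheta$$
is bounded by 1 on $[-1,1]$, because the product is a probability density there. Also $p'(0)=\sum_j|F_{e_j}|$. Put $m=\lfloor\frac12\log_2S\rfloor+1$. The coefficients of $p$ of degree above $m$ have absolute sum at most $2^{-m-1}\sum|F_\nu|\le2^{-m-1}\sqrt S\le\frac12$. Bernstein's inequality for the truncation of $p$ to degree $m$ gives $p'(0)\le\frac32m\le\log_2(4S)$. ∎

## III. Lower Bounds on Controller Complexity

Put $\boldsymbol\omega=(\omega_1,\dots,\omega_r)$. If $\psi(T,\vartheta)$ is continuous and decays exponentially in $T$, the Kronecker–Weyl theorem gives
$$\sigma\int_0^\infty\psi(\sigma t,\boldsymbol\omega t)\,dt\to\int_0^\infty\!\!\int_{\mathbb T^r}\psi\,d\vartheta\,dT\qquad(\sigma\to0).\tag{5}$$
At least $r/3$ indices satisfy $j\le r/2$, and for them $a_j\ge3b/4$.

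### A. The Optimal Peak

**Lemma 3.** *The PDE (3) and the ODE (4) with $z=u$ have the same $\gamma^*$, and*
$$0.6\,b\sqrt r\le\lim_{\sigma\to0}\gamma^*/\sigma\le3b\sqrt r.$$

*Proof.* By (4), every admissible control satisfies
$$\hat u(\lambda_j)=-1,\qquad j\le r.\tag{6}$$
Conversely, a bounded solution of (6) can be truncated at a large time and corrected on $[0,1]$ by an arbitrarily small term so that (6) still holds. It is then admissible for both systems. By the Hahn–Banach theorem,
$$\gamma^*=\max_{0\ne p\in\mathbb C^r}\frac{\operatorname{Re}\sum p_j}{\|\operatorname{Re}\sum p_je^{-\lambda_jt}\|_{L_1}}.$$
By (5), $\sigma$ times the denominator tends to $\int_0^\infty\|Y_T\|_{L_1(\mathbb T^r)}dT$, where $Y_T=\operatorname{Re}\sum p_je^{-a_jT-i\vartheta_j}$. These are norms on a finite-dimensional space, so the convergence is uniform for $|p|=1$.

Independence of the $\vartheta_j$ gives $\|Y_T\|_4^4\le3\|Y_T\|_2^4$. Hence $\|Y_T\|_1\ge\|Y_T\|_2/\sqrt3\ge e^{-bT}|p|/\sqrt6$, which proves the upper bound. For the lower bound, take $p_j=1$ for $j\le r/2$ and $p_j=0$ otherwise, and use $\|Y_T\|_1\le e^{-3bT/4}|p|/\sqrt2$. ∎

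### B. The Peak Under Linear Feedback

**Theorem 1.** *For the PDE (3) and all fixed $r\ge2$ and $k,N\ge0$,*
$$\liminf_{\sigma\to0}\frac{\gamma_{k,N}}{\gamma^*}\ge\frac{c\sqrt r}{\log(r+k+N)}.$$
*Moreover, $\mathcal R(n,k)\ge c\sqrt n/\log(n+k)$ for all $n\ge4$ and $k\ge0$.*

*Proof.* Take a sequence $\sigma\to0$ and controllers of complexity $(k,N)$ whose responses are admissible and satisfy $\|z\|_\infty\le\gamma\sigma$. We bound $\gamma$ from below, passing to subsequences as needed.

*Step 1: a limit on the torus.* By (5), the functionals $\psi\mapsto\int z(t)\psi(\sigma t,\boldsymbol\omega t)\,dt$ are asymptotically bounded by $\gamma\|\psi\|_{L_1}$. By weak compactness they converge to integration against a real function $F(T,\vartheta)$ with $|F|\le\gamma$. Thus
$$\hat z(\sigma a+i\nu\cdot\boldsymbol\omega)\to\int_0^\infty F_\nu(T)e^{-aT}dT,\qquad a>0,\ \nu\in\mathbb Z^r.\tag{7}$$
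A frequency shift of size $O(\sigma^2)$ changes the left side by $O(\sigma)$. So (6) gives
$$\int_0^\infty F_{e_j}(T)e^{-a_jT}dT=-1,\qquad j\le r.\tag{8}$$

*Step 2: the form of the loop.* The transfer function from $w+u$ to $\partial_s^2v$ is
$$-\frac6{(1+2\sigma\lambda)\chi^2}\Big(s-\pi\frac{\sinh\chi s}{\sinh\chi\pi}\Big),\qquad\chi^2=\frac{\lambda^2-2\sigma b\lambda+\pi}{1+2\sigma\lambda}.$$
Put $g_1=\chi\coth\pi\chi$ and $g_2=\chi/\sinh\pi\chi$. Both are meromorphic in $\chi^2$. Integration by parts writes $\int_0^\pi s^j\sinh(\chi s)\,ds/\sinh\chi\pi$ as a combination of $1,g_1,g_2$ whose coefficients are polynomials of degree at most $j+1$ in $\chi^{-2}$. A kernel $\sin js$ gives a rational function of degree two. Therefore
$$H=(P_0+P_1g_1+P_2g_2)/P,$$
where $P_0,P_1,P_2,P$ are polynomials in $\lambda$ of degree at most $m=O(k+N+1)$. Normalize their joint coefficient vector to unit length and let it converge.

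*Step 3: $F$ has few frequencies.* By analytic continuation,
$$P\hat z=(1+\hat z)(P_0+P_1g_1+P_2g_2)$$
in the open right half-plane. There $\hat z\to0$ pointwise, so the limiting polynomials satisfy $P_0+P_1g_1+P_2g_2=0$ at $\sigma=0$.

At $\sigma=0$, the poles of $g_1$ and $g_2$ are the points $\pm i\omega_j$, $j\ge1$, and their residues at $i\omega_j$ have ratio $(-1)^j$. Hence $P_1+P_2$ and $P_1-P_2$ both have infinitely many zeros. It follows that $P_0,P_1,P_2$ tend to zero, and that $P$ tends to a nonzero polynomial.

Suppose $\nu\notin\{\pm e_1,\dots,\pm e_r\}$ and $i\nu\cdot\boldsymbol\omega$ is not a root of this polynomial. By rational independence, $i\nu\cdot\boldsymbol\omega$ is not a pole of $g_1$ or $g_2$. So $H$, and hence $\hat z=H/(1-H)$, tends to zero at $\sigma a+i\nu\cdot\boldsymbol\omega$ for every $a>0$. By (7), $F_\nu(T)=0$ almost everywhere. Thus for almost every $T$, the function $F(T,\cdot)$ has at most $S=m+2r$ nonzero coefficients.

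*Step 4: conclusion.* Sum (8) over $j\le r/2$ and apply Lemma 2:
$$\frac r3\le\int_0^\infty\sum_j|F_{e_j}(T)|\,e^{-3bT/4}dT\le\frac{4\gamma}{3b}\log_2(4S).$$
With Lemma 3 this proves the first claim. For the second, take $r=\lfloor n/2\rfloor$. Then (4) is a real plant of order $2r$, and its controllers of order $k$ are controllers of complexity $(k,r)$ for (3). ∎

## IV. Bounded Test Functions for Trigonometric Sums

By duality, an upper bound requires a bounded function with few frequencies that correlates well with a given trigonometric sum. In this section $n$ exceeds a large absolute constant, and
$$\ell=\log n,\qquad1\le L\le\sqrt n,\qquad R=\sqrt n/L,\qquad\delta=n^{-100}.$$
Fix a set $\Omega=-\Omega$ of at most $n$ real numbers. For $f=\sum_{\omega\in\Omega}c_\omega e^{i\omega t}$, put $\|f\|_A=\sum|c_\omega|$.

**Theorem 2.** *There are $M=\exp(O(L\ell^7))$ and a symmetric set $\Sigma\subset\mathbb R$ with $|\Sigma|\le M$ that have the following property. For every bounded interval $I$ and every real $f$ with frequencies in $\Omega$, there is a real function $z=\sum_{\xi\in\Sigma}z_\xi(t)e^{i\xi t}$ with $|z|\le1$ and*
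$$\int zf\,dt\ge\frac cR\int_I|f|\,dt-n^{-19}|I|\,\|f\|_A.$$
*Each $z_\xi$ vanishes outside $I$ and is Lipschitz with constant $M/|I|$.*

The set $\Sigma$ will consist of fixed integer combinations of $\Omega$. We may therefore translate and rescale so that $I=[0,1]$ and $\|f\|_A=1$. A quantity is called *negligible* if it is $O(n^{-49})$.

### A. Cells and Clusters

For a finite set $\Gamma\subset\mathbb R$, put $|\tau|_\Gamma=|\tau|+\sum_{\xi\in\Gamma}|e^{i\xi\tau}-1|$. This function is even and subadditive.

**Definition 3.** A *cell* $Q=(t_0,\Gamma,\beta)$ is the probability density
$$\kappa_Q(t)=Z_\Gamma(\beta)^{-1}e^{-\beta|t-t_0|_\Gamma}$$
on $\mathbb R$, where $\beta\ge20$ and $(|\Gamma|+1)\log\beta\le n^2$. Its $L_p$ norms are written $\|\cdot\|_{p,Q}$. A number $\xi$ is *resonant* in $Q$ if $|\int\kappa_Qe^{i\xi t}dt|\ge\delta$. Given $\Gamma'\supset\Gamma$, the *child* of $Q$ with generators $\Gamma'$ is the random cell $Q'=(y,\Gamma',\beta')$, where $y$ has density $\kappa_Q$ and $\beta'=\delta^{-4}\beta$.

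On a child we write $t=y+\tau$. Expectations $\mathbb E$ are taken over the random centers.

**Lemma 4.** *Every cell satisfies $Z_\Gamma(\beta)\ge\beta^{-2(|\Gamma|+1)}$. A child $Q'$ of $Q$ has the following properties.*

*(i) $(1-\delta^3)\kappa_Q\le\mathbb E\,\kappa_{Q'}\le(1+\delta^3)\kappa_Q$.*

*(ii) If $\xi$ is a sum of at most $n$ numbers, each resonant in $Q$ or in $\pm\Gamma'$, then $\|e^{i\xi\tau}-1\|_{2,Q'}\le\sqrt{2n}\,\delta$. In particular, $\xi$ is resonant in $Q'$.*

*Proof.* Split $[0,1]$ into at most $(7\beta)^{|\Gamma|+1}$ sets on which $t$ and each $e^{i\xi t}$, $\xi\in\Gamma$, vary by at most $1/\beta$. On a translate of the largest set, $\beta|\tau|_\Gamma\le|\Gamma|+1$. Hence $Z_\Gamma(\beta)\ge(7e\beta)^{-|\Gamma|-1}$, which gives the first claim.

The function $Z_{\Gamma'}$ is log-convex and $Z_{\Gamma'}(2)\le1$. Therefore
$$\int\kappa_{Q'}e^{\beta|\tau|_{\Gamma'}}dt=\frac{Z_{\Gamma'}(\beta'-\beta)}{Z_{\Gamma'}(\beta')}\le Z_{\Gamma'}(\beta')^{-\beta/(\beta'-2)}\le1+\delta^3.\tag{9}$$
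The ratio $\kappa_Q(t-\tau)/\kappa_Q(t)$ lies between $e^{-\beta|\tau|_\Gamma}$ and $e^{\beta|\tau|_\Gamma}$, so (9) gives (i).

If $\xi$ is resonant in $Q$, then
$$\delta|e^{i\xi\tau}-1|\le\|\kappa_Q(\cdot-\tau)-\kappa_Q\|_{L_1}\le e^{\beta|\tau|_\Gamma}-1.$$
So $\|e^{i\xi\tau}-1\|_{1,Q'}\le\delta^2$ by (9). For $\xi\in\pm\Gamma'$ the same bound follows directly from (9). The triangle inequality and $|e^{i\xi\tau}-1|\le2$ now give (ii). ∎

Join two points of $\Omega$ when their difference is resonant in $Q$, and call the connected components the *clusters* of $Q$. They do not depend on the center, and negation permutes them. By Lemma 4, each cluster of a child is a union of clusters of $Q$.

For $X\subset\Omega$, let $f_X$ be the part of $f$ with frequencies in $X$. If $X_1,X_2,\dots$ lie in distinct clusters, then
$$\Big|\,\big\|\textstyle\sum_if_{X_i}\big\|_{2,Q}^2-\sum_i\|f_{X_i}\|_{2,Q}^2\Big|\le\delta.\tag{10}$$
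Choose a point $\omega_X$ in each cluster $X$, with $\omega_{-X}=-\omega_X$ whenever $X\ne-X$. By Lemma 4(ii), each cluster of $Q$ acts as a single frequency on a child:
$$\sum_X\big\|f_X(y+\tau)-f_X(y)e^{i\omega_X\tau}\big\|_{2,Q'}\le\sqrt{2n}\,\delta.\tag{11}$$

### B. A Decreasing Potential

Give each cluster the mass $m_X=\|f_X\|_{2,Q}^2$. With $\theta=1/\ell$, define
$$\Phi(Q)=\Big(\sum_Xm_X^{1-\theta}\Big)^{1/(2-2\theta)}.$$
Then $\Phi(Q)\le1$, and Hölder's inequality gives $\sum m_X\le\Phi(Q)^2\le4\sum m_X$. By (10), $\|f\|_{2,Q}$ lies between $\Phi(Q)/2$ and $\Phi(Q)$, up to a negligible error.

For a cluster $U$ of a child, put $m_U=\sum_{X\subset U}m_X$. Call $X\subset U$ a *leader* if $m_X>m_U/2$. Each $U$ contains at most one leader, and the set of leaders is invariant under negation.

**Lemma 5.** *If $\Delta$ is the total mass of the nonleaders, then*
$$\mathbb E\,\Phi(Q')\le\Phi(Q)-\frac{\Delta}{4\ell\,\Phi(Q)}+O(n^{-49}).$$

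Here and below, $0/0$ is read as $0$.

*Proof.* Lemma 4(i) and (10) give $\mathbb E\|f_U\|_{2,Q'}^2\le m_U+2\delta$. By the inequalities of Jensen and Minkowski, $\mathbb E\,\Phi(Q')$ is at most $(\sum_Um_U^{1-\theta})^{1/(2-2\theta)}$ plus a negligible term.

Write $\Phi=\Phi(Q)$. A nonleader has $m_U\ge2m_X$, and every cluster has $m_X\le\Phi^2$. Hence
$$\sum_Um_U^{1-\theta}=\sum_U\sum_{X\subset U}m_Xm_U^{-\theta}\le\Phi^{2-2\theta}-(1-2^{-\theta})\Delta\,\Phi^{-2\theta}.$$
Use $1-2^{-\theta}\ge\theta/2$ and take the root. ∎

### C. Folding Frequencies

The next lemma shows that a few new generators remove any excess of additive relations.

**Lemma 6.** *Let $P=-P\subset\mathbb R$ contain $0$, and let $G=-G\subset\mathbb R$ have $m\le n$ elements. Given a set $S$, put $S^\pm=S\cup(-S)\cup\{0\}$. Call $\omega\in G$ folded if*
$$\omega-\omega'\in P+P+S^\pm+S^\pm\quad\text{for some }\omega'\in G\setminus\{\pm\omega\}.$$
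*There is a set $S\subset G\cup(G+G)$ with $|S|=O(L\ell)$ for which only $O(R^2m^2)$ quadruples of unfolded elements have their sum in $P$.*

*Proof.* Put $K=R\sqrt m$, so that $m/K\le L$. Start with $S$ empty. Suppose some $\xi\in G+G$ has more than $K$ unfolded elements $\omega$ for which $\xi+\omega+\omega'\in P$ with some $\omega'\in G\setminus\{\pm\omega\}$. Adding $\xi$ to $S$ folds all of them. After at most $m/K$ such steps, no such $\xi$ remains. Let $G_1$ be the set of elements still unfolded.

In a quadruple from $G_1$ with sum in $P$, three entries determine the fourth up to sign, since otherwise the fourth would be folded. So only $O(m^2)$ of these quadruples have two entries that agree up to sign. Call the others *proper*.

For $\omega\in G_1$, form a graph on $G_1$ by joining $\alpha$ and $\alpha'$ whenever some $(\omega,\alpha,\alpha',\omega')$ is proper. The stopping rule, applied to $\xi=\omega+\alpha$, bounds all degrees by $K$. If $S$ contains both ends of an edge, then $\omega$ is folded.

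Suppose this graph has at least $K^2$ edges. Select each vertex independently with probability $1/K$. The number of edges with both ends selected has mean $\mu\ge1$ and second moment at most $\mu^2+3\mu$. It is therefore positive with probability at least $1/4$.

Take the union of $\lceil10\ell\rceil$ independent selections. With probability above $1/2$ it folds every such $\omega$, and with probability at least $1/2$ its size is at most $2\lceil10\ell\rceil L$. Add a union with both properties to $S$. Each element that is still unfolded is the first entry of at most $4K^2$ proper quadruples, and $mK^2=R^2m^2$. ∎

### D. Construction of the Test Function

Put $d=L\ell^2$. For a cell $Q$, let $Q'$ be its child with no new generators. Define
$$W_y=\sum_X|f_X(y)|,\qquad\mathcal N(Q)=\mathbb E\|f\|_{1,Q'},\qquad\mathcal G(Q)=\mathbb E\int\kappa_{Q'}\frac{f^2}{|f|+W_y/d}\,dt,$$
where $X$ runs over the clusters of $Q$. Call $Q$ *terminal* if $\mathcal G(Q)\ge\mathcal N(Q)/(2R)$ or $\Phi(Q)\le n^{-20}$.

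**Lemma 7.** *There is an absolute constant $\varepsilon>0$ with the following property. If $Q$ is not terminal, then for each $y$ one can choose $O(L\ell^2)$ new generators from $\Omega\cup(\Omega+\Omega)$ so that the resulting child $Q''$ of $Q'$ satisfies*
$$\mathbb E\,\Phi(Q'')\le(1-\varepsilon/\ell)\,\Phi(Q).\tag{12}$$

*Proof.* Write $\Phi=\Phi(Q)$ and $V_y^2=\sum_X|f_X(y)|^2$. Then $\mathbb EV_y^2\le\Phi^2$ and $W_y\le\sqrt nV_y$.

*Step 1: $\mathcal G$ is small.* The function $(a,h)\mapsto a^2/(a+h)$ is convex for $a,h\ge0$. Hence $\mathcal G\ge\mathcal N^2/(\mathcal N+R\Phi/\ell^2)$. Since $\mathcal G<\mathcal N/(2R)$, this forces $\mathcal N<\Phi/\ell^2$, and so
$$\mathcal G(Q)<\frac{\Phi}{2R\ell^2}.\tag{13}$$

*Step 2: choice of generators.* Using the leaders for the step from $Q$ to $Q'$, write
$$\operatorname{Re}\sum_{X\text{ leader}}f_X(y)e^{i\omega_X\tau}=\sum_{\omega\in G}b_\omega e^{i\omega\tau},\qquad G=\{\pm\omega_X:X\text{ a leader}\}.$$
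Each leader $X$ satisfies $\sum_{\omega\in G\cap X}|b_\omega|^2\le|f_X(y)|^2$. Two points of $G$ that do not agree up to sign lie in different clusters of $Q'$. So any subsum has squared $L_2(Q')$ norm at most three times the sum of its $|b_\omega|^2$.

Discard the terms with $|b_\omega|\le\delta$. Split the others into $O(\ell)$ symmetric classes according to the dyadic size of $|b_\omega|$. Apply Lemma 6 to each class, with $P$ the resonant set of $Q'$, and take all resulting sets $S$ as new generators. There are finitely many possible splittings, so the choice can be made measurable in $y$.

Let $g_y$ be the sum of the unfolded terms. It is real. Expanding the fourth power shows that the unfolded part of a class of size $m$ has fourth moment at most $\max|b_\omega|^4\,(O(R^2m^2)+\delta m^4)$. Summing over the classes with the Cauchy–Schwarz inequality gives
$$\|g_y\|_{4,Q'}^2=O(R\ell)\,V_y^2,\qquad\|g_y\|_{2,Q'}^2\le3V_y^2.\tag{14}$$

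*Step 3: distance from $f$ to $g_y$.* For a cluster $U$ of $Q'$, let $h_U$ be the sum of the $f_X$ over the nonleaders $X\subset U$. Put $E_y^2=\sum_U\|h_U\|_{2,Q'}^2$. Lemma 4(i) and (10) give $\mathbb EE_y^2\le\Delta+2n\delta$.

Put $a_U=|f_X(y)|$ if $U$ has a leader $X$, and $a_U=0$ otherwise. Let $\mathcal U$ be the set of nonleaders for the step from $Q'$ to $Q''$, and let $\Delta_y$ be their total mass in $Q'$. By (11), up to a negligible error,
$$\Big(\sum_{U\in\mathcal U}a_U^2\Big)^{1/2}\le\sqrt{\Delta_y}+E_y.$$

A folded point has a partner in its own dyadic class. The two lie in different clusters of $Q'$ and, by Lemma 4(ii), in the same cluster of $Q''$. Folded points in clusters of $\mathcal U$ contribute at most $\sum_{\mathcal U}a_U^2$ to $\sum|b_\omega|^2$. Each cluster of $Q''$ contains at most two other folded points. Each of these has $|b_\omega|\le2a_U$ for some $U\in\mathcal U$ inside that cluster. Hence
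$$\sum_{\omega\text{ folded}}|b_\omega|^2\le9\sum_{U\in\mathcal U}a_U^2.$$
Together with (10) and (11), this gives
$$\|f-g_y\|_{2,Q'}=O\big(E_y+\sqrt{\Delta_y}+n^{-49}\big).\tag{15}$$

*Step 4: contradiction.* Suppose (12) fails. Apply Lemma 5 to both steps, and recall that $\Phi>n^{-20}$. We get
$$\Delta\le5\varepsilon\Phi^2,\qquad\mathbb E\frac{\Delta_y}{\Phi(Q')}\le5\varepsilon\Phi,\qquad0.9\,\Phi\le\mathbb E\,\Phi(Q')\le1.1\,\Phi.$$
Thus $\mathbb E\|f\|_{2,Q'}\ge\Phi/3$. The Cauchy–Schwarz inequality and (15) give $\mathbb E\|f-g_y\|_{2,Q'}=O(\sqrt\varepsilon)\,\Phi$.

Put $N_y=V_y+\|f\|_{2,Q'}$ and $\psi=g_y/N_y$. Then $\mathbb EN_y\le3\Phi$. For sufficiently small $\varepsilon$,
$$\mathbb E\int\kappa_{Q'}f\psi\ge\frac{(\mathbb E\|f\|_{2,Q'})^2}{\mathbb EN_y}-\mathbb E\|f-g_y\|_{2,Q'}\ge\frac\Phi{30}.$$
By (14) and $W_y/d\le RV_y$,
$$\mathbb E\int\kappa_{Q'}\psi^2\,(|f|+W_y/d)=O(R\ell)\,\Phi.$$
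Now integrate the inequality $f^2/a\ge2\alpha f\psi-\alpha^2a\psi^2$, with $a=|f|+W_y/d$ and $\alpha$ a small multiple of $1/(R\ell)$. This gives $\mathcal G(Q)\ge c\Phi/(R\ell)$, which contradicts (13) for large $n$. ∎

*Proof of Theorem 2.* Start from the cell $(t_0,\emptyset,\delta^{-4})$, with $t_0$ uniform on $[0,1]$. Apply Lemma 7 repeatedly, stopping at a terminal cell or after $\lceil20\ell^2/\varepsilon\rceil$ rounds. All cells that occur have
$$|\Gamma|=O(L\ell^4),\qquad\log\beta=O(\ell^3),$$
so they satisfy the size condition in Definition 3.

Let $Q$ be the final cell, and $Q'=(y,\Gamma,\beta')$ its child with no new generators. By Lemma 4(i), $\mathbb E\kappa_{Q'}$ is at most $1+\delta$ and is within $O(\delta)$ of $1_{[0,1]}$ in $L_1$. By (12), the final cells that are not terminal contribute at most $n^{-20}$ to $\mathbb E\,\Phi(Q)$. Since $\mathcal N\le\Phi$ up to a negligible error,
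$$\mathbb E\,\mathcal G(Q)\ge\frac1{2R}\int_0^1|f|\,dt-O(n^{-20}).\tag{16}$$

Two polynomial approximations turn (16) into a test function. First, let $q(a)$ be the Taylor polynomial of degree $\lceil10d\rceil$ of $\frac12\operatorname{Si}(da)$, where $\operatorname{Si}$ is the sine integral. On $[-1,1]$ the remainder is at most $|a|/100$. Since $0.9\min(x,1)\le\operatorname{Si}(x)\le1.9$ for $x\ge0$,
$$|q(a)|\le1,\qquad aq(a)\ge\frac{a^2}{3(|a|+1/d)}\qquad(|a|\le1).\tag{17}$$

Second, convolve each periodic factor $\exp(-\beta'|e^{i\vartheta}-1|)$ of $\kappa_{Q'}$ with the probability density proportional to $\cos^{2J}(\vartheta/2)$, where $J=\lceil n^4\beta'^2\rceil$. This density has Gaussian tails at scale $J^{-1/2}$, and the logarithm of the factor is $\beta'$-Lipschitz. So each factor becomes a trigonometric polynomial of degree $J$ and changes by a ratio $1+O(n^{-2})$. The resulting function $\tilde\kappa$ lies between $\kappa_{Q'}/2$ and $2\kappa_{Q'}$.

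Let $p_y(t)=\operatorname{Re}\sum_Xf_X(y)e^{i\omega_X(t-y)}$, so that $|p_y|\le W_y$. Let $\varphi$ be the trapezoid supported on $[0,1]$ and equal to 1 on $[\delta,1-\delta]$. Define
$$z=\tfrac13\,\varphi\;\mathbb E\big[\tilde\kappa\;q(p_y/W_y)\big].$$
Then $|z|\le1$. In $\int zf$ we may drop $\varphi$ and, by (11), replace $f$ by $p_y$, at negligible cost. Apply (17) and then return to $f$, using that $a\mapsto a^2/(|a|+h)$ is 1-Lipschitz. This gives $\int zf\ge\frac1{18}\mathbb E\,\mathcal G(Q)-O(n^{-49})$, and (16) yields the stated inequality.

Every frequency that occurs is a sum of $O(L\ell^4)$ terms $j\omega$, with $\omega\in\Omega$ and $j$ an integer of size $\exp(O(\ell^3))$. Let $\Sigma$ be the set of all such sums. Then $|\Sigma|\le\exp(O(L\ell^7))$. Each $z_\xi$ is $\varphi/3$ times an average of functions $Z_\Gamma(\beta')^{-1}e^{-\beta'|t-y|}$ with coefficients of modulus at most 1. The Lipschitz bound therefore follows from Lemma 4. ∎

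## V. Near-Optimal State-Feedback Controller Synthesis

### A. Interpolation by Exponential Sums

We keep the notation $n,\ell,L,R$. Let $\zeta_1,\zeta_2,\dots$ be a list of at most $n$ points in the open right half-plane, closed under conjugation with multiplicity. Let $E$ be the space of real functions in the span of the $t^je^{-\zeta t}$, where $j$ is less than the multiplicity of $\zeta$ in the list.

**Lemma 8.** *For every bounded real $z$ on $\mathbb R_+$, there is an exponential sum $z_0$ of order $\exp(O(L\ell^7))$ such that $\int(z_0-z)\phi=0$ for all $\phi\in E$ and $\|z_0\|_\infty=O(R)\,\|z\|_\infty$.*

*Proof.* Write $\zeta_l=\alpha_l+i\omega_l$, ordered so that $\alpha_1\ge\alpha_2\ge\cdots$, and let $\Omega=\{\omega_l\}$. The Takenaka–Malmquist functions $\psi_l$ are defined by
$$\hat\psi_l=\frac{2\alpha_l}{\lambda+\zeta_l}\Theta_{l-1}=\Theta_{l-1}-\Theta_l,\qquad\Theta_l=\prod_{j\le l}\frac{\lambda-\bar\zeta_j}{\lambda+\zeta_j}.$$
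They form an orthogonal basis of the complexification of $E$, with $\|\psi_l\|_2^2=2\alpha_l$. For $t>0$ they satisfy $\dot\psi_l=-\zeta_l\psi_l-2\alpha_l\sum_{j<l}\psi_j$.

On the half-plane $\operatorname{Re}\lambda\ge-\alpha_l/(2n)$ we have $|\Theta_{l-1}|\le(\frac{2n+1}{2n-1})^n\le3$. Lemma 1, applied on this half-plane, gives
$$|\psi_l(t)|\le12n\,\alpha_le^{-\alpha_lt/(2n)}.$$

Take $\phi\in E$ with $\|\phi\|_1=1$. By orthogonality, its coefficients $c_l$ in this basis have modulus at most $6n$. Put $f_l=c_le^{i\omega_lt}\psi_l$. Then $\phi=\sum f_l(t)e^{-i\omega_lt}$, and the preceding bounds give
$$|f_l(t)|\le72n^2\alpha_le^{-\alpha_lt/(2n)},\qquad\int_0^\infty t\sum_l|\dot f_l|\,dt=O(n^6).\tag{18}$$

Let $t_m=(1+n^{-8})^m$ and $I_m=[t_m,t_{m+1}]$ for $m\in\mathbb Z$. Keep only the intervals that meet some $[n^{-8}/\alpha_l,\,n^2/\alpha_l]$. There are at most $n^{10}$ of them. Put $p_m=\operatorname{Re}\sum_lf_l(t_m)e^{-i\omega_lt}$. By (18),
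$$\Big\|\phi-\sum_mp_m1_{I_m}\Big\|_1=O(n^{-2}),\qquad\sum_m|I_m|\,\|p_m\|_A=O(n^4).$$
Apply Theorem 2 to each $p_m$ on $I_m$ and add the results. This gives a function $\tilde z$ with $|\tilde z|\le1$ and $\int\tilde z\phi\ge c/R$.

Regard each coefficient $z_\xi$ belonging to $I_m$ as a function of $e^{-t/t_m}\in[0,1]$. It is Lipschitz with constant $O(n^8M)$ and vanishes near 0. Replace it by its Bernstein polynomial of degree $J=\lceil n^{40}M^4\rceil$. This polynomial has no constant term, and its error is $O(n^8M/\sqrt J)$. So $\tilde z$ is uniformly within $O(n^{-2})$ of the space $\mathcal V$ of real functions in
$$\operatorname{span}\{e^{(i\xi-j/t_m)t}:\ \xi\in\Sigma,\ 1\le j\le J,\ I_m\text{ kept}\}.$$

The space $\mathcal V$ has dimension $\exp(O(L\ell^7))$ and does not depend on $\phi$. The image of its sup-norm unit ball in $E^*$ is compact and convex, with support function at least $(c/R)\|\phi\|_1$. By separation, this image contains every functional of norm at most $c/R$. The functional $\phi\mapsto\int z\phi$ has norm at most $\|z\|_\infty$, and the lemma follows. ∎

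### B. Realization by State Feedback

**Theorem 3.** *There is an absolute constant $c'$ such that, for $n\ge2$ and $1\le L\le\sqrt n$, every plant (1) of order at most $n$ satisfies*
$$\gamma_k\le c'\,\frac{\sqrt n}L\,\gamma^*\qquad\text{whenever }k\ge\exp(c'L\log^7n).$$

*Proof.* By enlarging $c'$ we may assume that $n$ is large. We may also assume $B\ne0$. Choose a stabilizing gain $K$ and write $u=Kx+q$. Then $\hat z=\hat h+G\hat q$, where $\hat h$ and $G$ are stable with a common denominator of degree at most $n$. If $G=0$, all controls give the same output, so assume $G\ne0$ and let $\varrho$ be its relative degree.

An exponential sum $z$ of order $m$ is produced by an exponential sum $q$ of order $m+n$, namely $\hat q=(\hat z-\hat h)/G$, if the following conditions hold.

(a) $\hat z-\hat h$ vanishes, with multiplicity, at the zeros of $G$ in the open right half-plane.

(b) The same holds at the zeros of $G$ on the imaginary axis.

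(c) $(z-h)^{(j)}(0)=0$ for $j<\varrho$.

There are at most $n$ conditions in total.

Let $z_*$ be the output of any admissible control. Its $q$ is bounded, so $z_*$ satisfies (a). If $\varrho\ge1$, then $z_*$ is continuous with $z_*(0)=h(0)$, so $|h(0)|\le\|z_*\|_\infty$. Lemma 8 gives $z_0$ satisfying (a) with $\|z_0\|_\infty=O(R)\,\|z_*\|_\infty$. We add three corrections that depend on a parameter $\eta\to0$.

First, if $\varrho\ge1$, enforce (c) by a term $e^{-t/\eta}p(t/\eta)$ with $\deg p<\varrho$. Then $p(t)\to(h(0)-z_0(0))\sum_{j<\varrho}t^j/j!$. So this term has peak at most $|h(0)-z_0(0)|+o(1)$, and it disturbs (a) and (b) by $o(1)$.

Second, at each zero $i\omega$ of multiplicity $m$, enforce (b) by a term $\eta e^{(i\omega-\eta)t}p(\eta t)$ with $\deg p<m$. Use conjugate terms at conjugate zeros. The coefficients of $p$ stay bounded. So these terms have peak $o(1)$ and disturb the other conditions by $o(1)$.

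Third, remove the remaining $o(1)$ errors by a term $e^{-t}p(t)$ with $\deg p<n$. This is a solvable Hermite interpolation problem whose matrix does not depend on $\eta$, so the term can be taken to be $o(1)$.

The corrections add at most $2n$ to the order. We obtain $q=c_qe^{A_qt}b_q$ of order $\exp(O(L\ell^7))$, whose output has peak $O(R)\,\|z_*\|_\infty+o(1)$.

To generate $q$ by feedback, choose a row vector $B^+$ with $B^+B=1$ and set
$$\xi=x_c+b_qB^+x,\qquad u=Kx+c_q\xi,\qquad\dot x_c=A_q\xi-b_qB^+(Ax+B_2u).$$
This is a controller of the form (2), and it gives $\dot\xi=A_q\xi$ with $\xi(0)=b_q$. In the coordinates $(x,\xi)$ the closed loop is block triangular with Hurwitz diagonal blocks. Taking the infimum over $\eta$ and $z_*$ completes the proof. ∎

**Corollary 1.** *For $n\ge4$ and $k\ge\exp(c'\log^7n)$,*
$$c\Big(1+\frac{\sqrt n}{\log k}\Big)\le\mathcal R(n,k)\le O\Big(1+\frac{\sqrt n\,\log^7n}{\log k}\Big).$$
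*For each fixed $R_0\ge c'$, the least $k$ with $\mathcal R(n,k)\le R_0$ is $\exp(n^{1/2+o(1)})$. The upper bound, with $n=2r$, also holds for $\gamma_{k,r}/\gamma^*$ in the PDE (3).*

*Proof.* Combine $\mathcal R\ge1$ with Theorems 1 and 3, taking $L=\min\{\sqrt n,\ \log k/(c'\log^7n)\}$. A stabilizing controller for (4) gives an admissible control for (3) with the same peak, so the last claim follows from Lemma 3. ∎

## VI. Examples

We evaluate two designs analytically on the string (3), with $r$ fixed and $\sigma\to0$.

**Example 1 (Quadratic certificates).** The gain $\mathcal Z\mathcal Q^{-1}$ of [1] need not have a polynomial kernel, but the bound certified for it can be estimated for any kernel. Suppose a stabilizing design has a quadratic storage function that certifies the bound $\gamma$, for the closed loop or for its dual. Assume well-posedness, so that this system is a strongly continuous contraction semigroup in the storage norm.

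By the unitary dilation theorem [18], $z(t)=\int e^{i\xi t}d\mu(\xi)$ for $t\ge0$, where $\mu$ has total variation at most $\gamma$. Then (6) gives
$$\sigma\sum_{j\le r}a_j=\Big|\sum_{j\le r}\sigma a_j\hat z(\lambda_j)\Big|\le\gamma\sup_\xi\sum_{j\le r}\frac{\sigma a_j}{|\lambda_j-i\xi|}=\gamma\,(1+O(\sigma)).$$
Since $\sum_{j\le r}a_j\ge br/4$, Lemma 3 gives $\gamma/\gamma^*\ge\sqrt r/12-o(1)$, for every controller order and kernel.

**Example 2 (Static saturated feedback).** In the coordinates (4), put $Y=\operatorname{Re}\sum_{j\le r}x_j$ and
$$u=-\sigma b\,\operatorname{sign}(Y)\min\{4|Y|,\ 10|x|\}.$$
This law is homogeneous and globally Lipschitz. It gives
$$\frac12\frac{d}{dt}|x|^2\le\sigma b\Big(|x|^2-4Y^2+0.64\,\frac{Y^4}{|x|^2}\Big).$$

On a time window of fixed length, $x$ follows the rotation $x_j\mapsto e^{i\omega_jt}x_j$ up to an error $O(\sigma|x|)$. Along this rotation, the long-time means of $Y^2$ and $Y^4$ are $|x|^2/2$ and at most $\frac34|x|^4$, with convergence uniform on $|x|=1$. Choose the window long and then $\sigma$ small. The mean of the right side over each window is then at most $-\sigma b|x|^2/2$.

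So $x$ decays exponentially and $|x(t)|\le(1+O(\sigma))\sqrt r$. By Lemma 3, $\|z\|_\infty\le20\gamma^*$ for small $\sigma$. By Theorem 1, for large $r$ and sufficiently small $\sigma$, a linear controller with this performance needs $k+N\ge e^{c\sqrt r}$.

## VII. Conclusion

For plants with scalar channels, the worst-case loss of linear I2P control is $1+\sqrt n/\log k$ up to a factor $O(\log^7n)$, once $k\ge\exp(c'\log^7n)$. Consequently, no design method that returns linear controllers of polynomial order can guarantee a constant factor. The same holds for PI gains whose kernel degree is polynomial in the number of unstable modes. On the PDE that gives the lower bound, a static nonlinear law does achieve a constant factor.

These are worst-case statements, and the lower bound uses very weak instability. The logarithmic gap and the upper bound for vector-valued channels remain open.
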